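# Smoothed Analysis of Data-aware Discrete Integration: n^{1/2} Queries at a Random Temperature, n^{3/4} with Gaussian Literal Weights

Claude

*Autonomous unpublished manuscript*

## 1. ABSTRACT

Data-aware versions of WISH estimate a sum of 2^n weights while skipping quantiles that do not matter. In the worst case they still need Ω(n) quantiles. I ask whether this worst case survives noise in the model, and show that it does not. For every weight function, a random temperature from a fixed interval reduces the expected number of quantile queries to O(n^{1/2}). For every set of hard constraints, independent centered Gaussian log-weights of equal variance on the variables reduce it to O(n^{3/4}). The second bound also holds for bounded-degree Ising models with such random parameters. When the quantile oracle is replaced by MAP queries under parity constraints, a further factor √log n is saved. For black-box algorithms, and in the worst case over the weight function or the constraint set, both exponents and the logarithmic factor are optimal.

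## 2. INTRODUCTION

WISH (Ermon, Gomes, Sabharwal and Selman, "Taming the Curse of Dimensionality", 2013) gives a constant-factor approximation with Θ(n log n) MAP queries. Han ("Data-aware Algorithm to Solve Discrete Integration by Parity Constraints and Optimization", 2019) chooses the queries by dichotomy, and remarks that the saving depends on the integral. Ding, Wang, Sabharwal and Xue ("Towards Efficient Discrete Integration via Adaptive Quantile Queries", arXiv:1910.05811) prove logarithmic regret against an "optimal" algorithm that knows the tail distribution. They also show that even this algorithm sometimes needs Ω(n) quantiles.

A regret bound therefore does not say whether anything is saved. My question is: **how many queries are needed when an adversary chooses the model, but its numerical parameters are noisy?** This is smoothed analysis in the sense of Spielman and Teng (2004).

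The table gives the expected number of exact quantile queries for a certified 3-approximation. In the last two rows the model has arbitrary hard constraints and m log-linear parameters θ.

| Source of randomness | Upper bound | Proved tight when |
|---|---|---|
| w^β for any w, with β uniform in [1, 1+σ], σ ≤ 1 | O(√(n/σ)) | (log n)/n ≤ σ ≤ 1/4 |
| θ ~ N(θ₀, σ²I), any features | O(√n (m + ‖θ₀‖²/σ²)^{1/4}) | θ ~ N(0, I), m a large divisor of n |
| θ_j independent, uniform on subintervals of [−1,1] of length ≥ σ, bounded features | O(√n + m^{3/4}/√σ) | not claimed |

With parity-constrained MAP queries, every entry is divided by √log n, and the output is a 9-approximation with probability at least 2/3. The two tight entries remain tight. The algorithm knows nothing about the noise.

For example, the random grid Ising models in the WISH experiments, with fixed parameter ranges, need only O(n^{3/4}/√log n) expected MAP queries. I know of no earlier n^{1−Ω(1)} bound for these classes in this oracle model. All bounds count queries, not solver time.

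The idea is that a hard tail distribution spreads its mass over many quantiles. A small change of temperature then changes the entropy a lot. Entropy is monotone in temperature and lies in [0, n], so few temperatures are hard. Gaussian noise on m parameters contains a hidden temperature noise of relative size m^{−1/2}, which gives n^{1/2}m^{1/4}. The lower bound shows that the other m − 1 directions of noise need not help any further.

Several tools come from earlier work.

- Concentration of energy through convexity is classical in statistical mechanics; see Auffinger and Chen (arXiv:1706.08337). Related arguments give the cooling schedules of Štefankovič, Vempala and Vigoda (2009), which use a sampling oracle.
- That disorder blurs the temperature at scale m^{−1/2} is the idea behind the Harris criterion and the theorem of Chayes, Chayes, Fisher and Spencer (1986).
- Splitting the largest box follows Novak (1992) and Gaillard, Gerchinovitz and de Montbrun (arXiv:2309.07530).
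- The estimator in Lemma 4 is in the style of Flajolet–Martin sketches and of precision sampling (Andoni, Krauthgamer and Onak, 2011). Lemma 5(b) is a block sensitivity argument (Nisan, 1991).

## 3. PROBLEM DEFINITION AND ASSUMPTIONS

### 3.1 Problem Definition

Let n ≥ 2, and let w: {0,1}^n → [0, ∞) be not identically zero. The goal is to estimate W = Σ_x w(x). Put p = w/W. I write log for the base-2 logarithm.

A *log-linear model* is

$$w_\theta(x)=\mathbf 1_F(x)\,e^{\theta\cdot f(x)},$$

where F ⊆ {0,1}^n is nonempty and f: {0,1}^n → ℝ^m. The adversary fixes F and f before θ is drawn. Literal-weighted model counting is the case f(x) = x. A bounded-degree Ising model has m = O(n).

### 3.2 Assumption

A *quantile query* at level i ∈ {0,…,n} returns C_i, the 2^i-th largest weight.

A *MAP query* names a set of configurations and receives its heaviest element together with that element's weight. Ties are broken lexicographically, and the empty set returns weight 0. My algorithm uses only sets defined by parity constraints. The lower bounds allow arbitrary sets.

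A randomized algorithm is *valid* if it accesses w only through MAP queries and, for every w, outputs a value in [W/9, 9W] with probability at least 2/3. Methods that inspect the model or change the objective, such as perturb-and-MAP, are outside this definition.

## 4. PRELIMINARIES

### 4.1 Definition of alb, aub and OPT

For queried levels Q = {0 = i₀ < … < i_s = n}, put

$$alb=C_0+\sum_{j=1}^s(2^{i_j}-2^{i_{j-1}})C_{i_j},\qquad aub=C_0+\sum_{j=1}^s(2^{i_j}-2^{i_{j-1}})C_{i_{j-1}}.$$

These are Han's two areas, with the heaviest item included. They satisfy alb ≤ W ≤ aub. Let OPT(w) be the least |Q| for which aub ≤ 3·alb.

Put a_i = 2^iC_i. Let *block i* consist of the items with rank in (2^{i−1}, 2^i]. Then a_i is at most twice the weight of block i. Hence

$$\sum_{i=0}^n a_i\le 2W,\qquad\text{and also}\qquad alb\le\sum_{i\in Q}a_i. \tag{4.1}$$

### 4.2 Definition of the width

Let ι(x) = −log p(x), and let H = E_p ι ∈ [0, n] be the entropy. The *width* K(w) is the least K ≥ √n such that

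$$\mathbb E_p\,2^{t(\iota-H)}\le 2^{K^2t^2}\qquad\text{for all }|t|\le 1/2. \tag{4.2}$$

### 4.3 Lemma 1

*Let K = K(w), let 1 ≤ Δ ≤ n be an integer, and let D ≥ Δ. Every arithmetic progression of step Δ contains O(K√D/Δ) levels i with a_i ≥ 2^{−D}W/K.*

**Proof.** I first show that, for t ≥ 2,

$$\sum_{|i-H|\ge t}a_i\le 6W\,2^{-t^2/16K^2}. \tag{4.3}$$

The sum is empty if t > K² ≥ n, so assume t ≤ K². Use (4.2) with parameter ±t/4K². By Markov's inequality, each of the events ι ≥ H + t/2 and ι ≤ H − t/2 has probability at most 2^{−t²/16K²}.

An item of rank r has ι ≥ log r. So the blocks with i ≥ H + t lie in the first event. The blocks with i ≤ H − t contain at most 2^{H−t} items. Those outside the second event have total probability at most 2^{−t/2} ≤ 2^{−t²/16K²}. This proves (4.3).

Now take t = 4K√(2D). By (4.3), at most 6K2^{−D} ≤ 6K/Δ of the levels being counted have |i − H| ≥ t. The progression has at most 2t/Δ + 1 other levels. Finally, 1 ≤ K√D/Δ because Δ ≤ K². ∎

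### 4.4 Lemma 2

*Let ν be a finite measure on ℝ and let c > 0. The union of all open intervals I with ν(I) > c|I| has Lebesgue measure at most 2ν(ℝ)/c.*

**Proof.** This is the one-dimensional Hardy–Littlewood inequality. Any compact subset of the union has a finite cover by such intervals in which no point is covered three times. Sum the lengths of these intervals. ∎

I will also use the following consequence of integrating a tail bound. For a nonnegative random variable X,

$$\Pr[X>k]\le \alpha^2/k^2\ \text{ for all }k\ge k_0\quad\Longrightarrow\quad \mathbb EX\le k_0+2\alpha. \tag{4.4}$$

### 4.5 Lemma 3

*Let θ ∈ ℝ^m have a C¹ density ρ, and put Λ = ∫|mρ + θ·∇ρ| dθ. Given the direction v = θ/‖θ‖, the variable ln‖θ‖ has a density bounded by some φ(v), where Eφ(v) ≤ Λ.*

**Proof.** The joint density of u = ln‖θ‖ and v is e^{mu}ρ(e^u v). It tends to 0 as u → −∞. So its supremum over u is at most the integral of the absolute value of its u-derivative. Integrate this inequality over v. The left side becomes Eφ(v) and the right side becomes Λ. ∎

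## 5. ALGORITHM

First pad n to a power of two with dummy variables forced to 0. This leaves W and p unchanged and multiplies K by at most √2.

The algorithm explores a non-increasing sequence v₀ ≥ … ≥ v_n. It has two versions.

**Exact version.** Here v_i = C_i.

**Hashed version.** Draw one function h(x) = Ax + b mod 2, with A ∈ {0,1}^{n×n} and b ∈ {0,1}^n uniform. Its values are uniform and pairwise independent. Say that x *survives to level i* if the first i bits of h(x) are zero. Let v_i be the largest weight surviving to level i. It costs one MAP query with i parity constraints.

An interval [i, i+Δ] between consecutive queried levels is *unfinished* if Δ ≥ 2. Its *score* is 2^{i+Δ}v_i.

**Stopping Criterion.** The exact version stops when aub ≤ 3·alb. The hashed version stops when no unfinished interval has score above max_{i∈Q} 2^i v_i.

### 5.1 Pseudo Code

```
query v_0 and v_n;  Q = {0, n}
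while the stopping criterion fails do
    take an unfinished interval of largest score
    query its midpoint and add that level to Q
end
exact version:   return [alb, aub]
hashed version:  return max of 2^i v_i over i in Q
```

## 6. ANALYSIS

### 6.1 Theorem 1 (the width controls the cost)

*For every w, the exact version stops after O(K(w)) quantile queries. The hashed version is valid and makes O(K(w)/√log n) MAP queries in expectation.*

**Proof for the exact version.** An interval [i, i+1] contributes a_i to aub. If i > 0, the interval ending at i contributes at least a_i/2 to alb. Also a₀ = C₀. Therefore

$$aub\le 2\,alb+(\text{total score of the unfinished intervals}).$$

So the algorithm has stopped by the time this total score is at most W/3 ≤ aub/3.

Let τ = 2^{−d}W/K with d ≥ 0. Apply Lemma 1 with D = Δ + d. The number of dyadic intervals with score at least τ is

$$N_d=\sum_{\Delta=2,4,\dots,n}O\!\left(K\sqrt{\Delta+d}/\Delta\right)=O(K\sqrt{1+d}).$$

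After at most N_d splits, every unfinished interval has score below τ. Their total score is then at most (N_d + 1)τ. This is at most W/3 when d is a large enough constant. ∎

The hashed version returns exactly Y = max_{0≤i≤n} 2^i v_i, because the score of an interval bounds 2^i v_i at all of its levels.

#### 6.1.1 Lemma 4

*For λ ≥ 1, Pr[Y ≥ λW] ≤ 1/λ and Pr[Y < W/λ] ≤ 2/(λ+1).*

**Proof.** For s > 0, let i(x) be the least i ≥ 0 with 2^i w(x) ≥ s, or ∞ if there is none. Then Y ≥ s exactly when some x with i(x) ≤ n survives to level i(x). Each such event has probability 2^{−i(x)} ≤ w(x)/s. Taking s = λW gives the first bound.

Now take s = W/λ. If some i(x) = 0, then Y ≥ s always. Otherwise each event has probability at least w(x)/2s. The items with i(x) > n weigh less than s in total. So the number of events that occur has mean η ≥ (λ−1)/2. By pairwise independence its variance is at most η. It is therefore zero with probability at most 1/(1+η). ∎

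**Proof for the hashed version.** Validity follows from Lemma 4 with λ = 9, since 1/9 + 1/5 < 1/3.

Every interval that is split has score at least Y. Indeed, if a level attaining Y has been queried, this follows from the stopping criterion. Otherwise some unfinished interval contains such a level, and the algorithm chooses a largest score.

Fix a dyadic interval [i, i+Δ]. Suppose that 0 ≤ j ≤ i and

$$a_{i-j}<2^{-\Delta-2j}W. \tag{6.1}$$

With probability at least 1 − 2^{−j}, none of the 2^{i−j} heaviest items survives to level i. In that case v_i ≤ C_{i−j}, and the score is below 2^{−j}W. By Lemma 4, the interval is split with probability at most 3·2^{−j}.

Let j* be the first j at which (6.1) fails, with j* = i + 1 if there is none. The interval is split with probability at most 6·2^{−j*}. The intervals with j* = i + 1 contribute O(1) for each length Δ. So the expected number of queries is at most

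$$O(\log n)+6\sum_{\Delta=2,4,\dots,n}\ \sum_{j\ge0}2^{-j}N(\Delta,j),$$

where N(Δ, j) counts the intervals of length Δ with i ≥ j for which (6.1) fails. By (4.1) and Lemma 1,

$$N(\Delta,j)\le\min\left\{2^{\Delta+2j+1},\ O\!\left(K\sqrt{(1+2j)/\Delta}\right)\right\}.$$

Put L = (log K)/6. The terms with Δ, j ≤ L sum to O(K^{1/3}), by the first bound. By the second bound, the terms with Δ > L sum to O(K/√L), and those with j > L sum to O(K2^{−L/2}). Since K ≥ √n, the total is O(K/√log n). ∎

### 6.2 Theorem 2 (few temperatures are hard)

*For every w and every k ≥ √n,*

$$\mathrm{Leb}\{u\in\mathbb R:\ K(w^{e^u})>k\}\le 8n/k^2 .$$

*Consequently, if ln β has density at most φ, then E K(w^β) ≤ √n + 6√(nφ).*

**Proof.** Let S(T) be the entropy of the distribution proportional to w^{1/T}. It lies in [0, n]. It is non-decreasing, because S′(T) is a positive multiple of the variance of log w under that distribution.

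Let Φ(T) = T log Σ_x w(x)^{1/T}. Differentiation gives Φ′ = S. For 0 < |t| ≤ 1/2, put T = 1/(1−t), so that (T−1)/T = t. Then

$$\log\mathbb E_p2^{t(\iota-H)}=\frac{\Phi(T)-\Phi(1)}{T}-tS(1)=\frac1T\int_1^T\big(S(s)-S(1)\big)\,ds\le|t|\,|S(T)-S(1)|.$$

Thus K(w) > k implies |S(T) − S(1)| > k²|t| for some such t. Note that |ln T| < 2|t|.

Apply this with w^{e^u} in place of w. Let ν be the measure on ℝ that records the decrease of the entropy of w^{e^u} as u increases. Its total mass is at most n. Every u with K(w^{e^u}) > k lies in an interval I = (u − 2|t|, u + 2|t|) with ν(I) > k²|I|/4. Lemma 2 gives the first claim, and (4.4) gives the second. ∎

For β uniform in [1, 1+σ] with σ ≤ 1, take φ = 2/σ. With Theorem 1, this gives the first row of the table.

### 6.3 Theorem 3 (random parameters)

*(a) For every F and f, if θ ~ N(θ₀, σ²I_m), then*

$$\mathbb E K(w_\theta)=O\!\left(\sqrt n\,\big(m+\|\theta_0\|^2/\sigma^2\big)^{1/4}\right).$$

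*(b) Suppose |f_j| ≤ B for all j, and the θ_j are independent and uniform on subintervals of [−1,1] of length at least σ. Then for every F,*

$$\mathbb EK(w_\theta)=O_B\!\left(\sqrt n+m^{3/4}/\sqrt\sigma\right).$$

**Proof of (a).** Condition on v = θ/‖θ‖. Then w_θ = (w_v)^{‖θ‖}, so ‖θ‖ is a random inverse temperature. Theorem 2, Lemma 3 and Jensen's inequality give E K ≤ √n + 6√(nΛ).

Write θ = θ₀ + σg with g standard Gaussian. Then

$$\Lambda=\mathbb E\big|\,m-\|g\|^2-\theta_0\cdot g/\sigma\,\big|\le\sqrt{2m+\|\theta_0\|^2/\sigma^2}.\qquad∎$$

Part (b) is proved in the Appendix. When θ₀ = 0, the bound in (a) does not depend on σ. So it covers bounded-degree Gaussian spin glasses at every temperature, including critical ones.

### 6.4 Lower Bounds

For y ∈ ℤ, let *class y* be {x : y ≤ ln w(x) < y+1}, and let ω_y be its total weight.

#### 6.4.1 Lemma 5

*(a) If every ω_y ≤ W/k, then OPT(w) ≥ k/9.*

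*(b) If N classes have ω_y ≥ W/n⁴, then every valid algorithm makes Ω(N/log n) expected MAP queries on w.*

**Proof.** (a) Suppose C_i > 0, and let y = ⌊ln C_i⌋. Then

$$a_i\le C_i\cdot|\{x:w(x)\ge C_i\}|\le\omega_y+\sum_{j\ge1}e^{1-j}\omega_{y+j}\le 3W/k.$$

A certificate has alb ≥ W/3. By (4.1), it uses at least k/9 levels.

(b) Let L = ⌈4 ln n⌉ + 8. Choose at least N/L of the given classes so that the windows [y, y+L) are disjoint. For one such y, define w′ by mapping the log-weights in [y, y+L) affinely and increasingly onto [y+L−1, y+L). Leave all other weights unchanged.

Every weight in class y grows by a factor of at least e^{L−2}, so W′ > 81W. The acceptable outputs for w and w′ are therefore disjoint.

The order of the configurations is unchanged. So runs on w and w′ with the same coins agree until the run on w receives an answer with log-weight in the window. Validity forces this to happen with probability at least 1/3. Each answer lies in at most one window, so summing over the windows proves the claim. ∎

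Without noise, literal weights can be hard. Let 8 divide n, and take f(x) = x and all θ_j = ln 2. Let F contain 2^{n/4−s} points of Hamming weight s, for each n/8 ≤ s ≤ n/4. These slices have equal total weight, so Lemma 5(a) gives OPT = Ω(n).

#### 6.4.2 Theorem 4 (the exponent 1/2 is optimal)

*Let n be large and (log n)/n ≤ σ ≤ 1/4. There is a w such that, for every β ∈ [1, 1+σ], OPT(w^β) = Ω(√(n/σ)), and every valid algorithm makes Ω(√(n/(σ log n))) expected queries on w^β.*

**Proof.** Put k² = n/2σ, so that 2n ≤ k² ≤ n²/(2 log n). Give every item of block i the weight 2^{−i−(i−n/2)²/k²}. Weights in consecutive blocks decrease by a factor of at least √2. So each class of w^β contains at most three blocks.

Complete the square. Up to a factor of 2, the weight of block i under w^β is proportional to

$$2^{-\beta(i-i^*)^2/k^2},\qquad i^*=\frac n2-\frac{(\beta-1)k^2}{2\beta}\in\left[\frac n4,\frac n2\right].$$

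Each block thus carries an O(1/k) fraction of the total. Each block with 0 ≤ i − i* ≤ (k/2)√log n carries a fraction of at least n^{−4}. Apply Lemma 5. ∎

#### 6.4.3 Theorem 5 (the exponent 3/4 is optimal)

*There is a constant m₀ such that the following holds whenever m ≥ m₀ and m divides n. Divide the variables into m equal groups, and let f_j(x) count the ones in group j. Put k = n^{1/2}m^{1/4}. There is a set F, recognized by a circuit of size O(n²), such that with probability at least 1/2 over θ ~ N(0, I_m):*

- *OPT(w_θ) = Ω(k);*
- *every valid algorithm makes Ω(k/√log n) expected queries on w_θ.*

*In particular, m = n gives literal weights and k = n^{3/4}.*

The set F imposes a different number of parity constraints on each Hamming slice. These numbers make w_θ imitate a mixture of product distributions whose masses tie before the noise is taken into account. For m = n, the noise adds curvature O(√n) to the log-mass as a function of the mixture parameter. A parameter range of length about n^{−1/4} therefore remains tied, and it spans about n^{3/4} classes. The full proof is in the Appendix.

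This construction uses global hard constraints. I do not know whether n^{3/4} is also necessary for bounded-degree Ising models.

## 7. APPENDIX: PROOFS

### Theorem 5

Let g_j be the parameter attached to variable j. Thus θ·f(x) = g·x, and each of the m Gaussians occurs n/m times in g. Put R = n/√m, so that k = n/√R and √n ≤ R ≤ n. Fix a small constant c with 3c ≤ e^{−20}, and let I = [c, 3c]. Implied constants may depend on c. The constant m₀ is chosen last, so n is large as well.

Write |x| for the Hamming weight. Define the product distribution

$$P_z(x)=\frac{z^{|x|}e^{g\cdot x}}{\prod_j(1+ze^{g_j})}.$$

Let μ(z) be the mean of g·x under P_z. Put

$$\psi(z)=\mathbb E\ln(1+ze^{g_1}),\qquad X(z)=\sum_{j=1}^n\ln(1+ze^{g_j})-n\psi(z).$$

**Step 1: typical parameters.** There is an absolute constant B₀ such that, with probability at least 0.9, all of the following hold.

1. |X′| and |X″| are at most B₀R on [0, 3c].
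2. n ≤ μ′ ≤ 2n on [0, 3c].
3. For every z ∈ I, under P_z the mean of |x| is at least cn, and the variance of g·x lies in [cn, n].
4. Σ_j |g_j|³ ≤ 2n.

For item 1, the r-th derivative of ln(1 + ze^{g₁}) is at most (r−1)!e^{rg₁} in absolute value when z ≥ 0. So E|X^{(r)}(z)| = O(n/√m) = O(R) for r = 1, 2, 3. Apply Markov's inequality to

$$\sup_{[0,1]}|X^{(r)}|\le|X^{(r)}(0)|+\int_0^1|X^{(r+1)}|,\qquad r=1,2.$$

After division by n, each quantity in items 2–4 is an average of m i.i.d. continuous functions of z with an integrable envelope. The uniform law of large numbers therefore applies. As z → 0, the four limits are, in order, √e + o(1), (√e + o(1))z, (2√e + o(1))z, and E|g₁|³ < 1.6. So items 2–4 hold with probability close to 1 for small c and large m₀.

Since X(0) = μ(0) = 0, these items also give |X| ≤ 3cB₀R ≤ cn and cn ≤ μ ≤ 6cn on I.

**Step 2: the constraint set.** Put A₀ = 2B₀/c and

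$$q(s)=\int_I z^s\exp\!\big(10cn-n\psi(z)-A_0R(z-2c)^2\big)\,dz .$$

This does not depend on θ. For s ≥ cn/2 we have q(s) ≤ (3c)^{cn/2}e^{10cn} ≤ 1. For cn/2 ≤ s ≤ n, let ℓ(s) = ⌈−log q(s)⌉, which is O(n). Draw a uniform affine map h over GF(2) with max_s ℓ(s) output bits, independently of θ. Set

$$F=\{x:\ |x|\ge cn/2,\ \text{and the first }\ell(|x|)\text{ bits of }h(x)\text{ are }0\}.$$

The events x ∈ F are pairwise independent. For |x| ≥ cn/2, the probability that x ∈ F lies between q(|x|)/2 and q(|x|). Moreover,

$$q(|x|)\,e^{g\cdot x}=\int_I P_z(x)\,e^{U(z)}dz,\qquad U(z)=10cn+X(z)-A_0R(z-2c)^2. \tag{7.1}$$

From now on fix θ as in Step 1. Expectations are over h.

**Step 3: the mixture is wide.** Let U attain its maximum U* on I at z*. When |z − 2c| ≥ c/2, the derivative of the quadratic term has magnitude at least 2B₀R > |X′|. Hence |z* − 2c| < c/2 and U′(z*) = 0. Since |U″| ≤ 3A₀R,

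$$U(z)\ge U^*-2A_0R(z-z^*)^2\quad\text{on }I.$$

Let Z = ∫_I e^U. It follows that

$$\Omega(e^{U^*}/\sqrt R)\le Z\le e^{U^*},\qquad U^*\ge U(2c)\ge 9cn. \tag{7.2}$$

Also, the interval J = {z : |z − z*| ≤ √(ln n/(2A₀R))} lies in I, and e^U ≥ e^{U*}/n on J.

**Step 4: no class is heavy on average.** I use the non-uniform Berry–Esseen theorem (Bikelis, 1966). It states that independent centered variables ξ_j of total variance s² satisfy, for all real t,

$$\Big|\Pr\Big[\sum_j\xi_j\le st\Big]-\Pr[N(0,1)\le t]\Big|\le\frac{C\sum_j\mathbb E|\xi_j|^3}{s^3(1+|t|^3)},$$

where C is an absolute constant.

Let V_y = {x : y ≤ g·x < y+1}. By items 3 and 4, for z ∈ I,

$$P_z(V_y)=O\!\left(n^{-1/2}\big(1+|y-\mu(z)|/\sqrt n\big)^{-3}\right).$$

Since μ′ ≥ n, integration gives

$$\int_IP_z(V_y)\,dz=O(1/n). \tag{7.3}$$

By (7.1) and (7.2), Eω_y = O(e^{U*}/n) = O(Z/k) for every y.

**Step 5: concentration.** Call y *central* if 0 ≤ y ≤ 7cn. For z ∈ I, Chebyshev's inequality shows that the events |x| < cn/2 and g·x ∉ [0, 7cn] have P_z-probability O(1/n). So the central classes have expected total weight between Z/3 and Z. The other classes have expected total weight O(Z/n). By Markov's inequality, their total weight is at most Z/k with probability 1 − o(1).

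For central y, pairwise independence gives Var ω_y ≤ e^{7cn+1}Eω_y. By Chebyshev's inequality, a union bound and (7.2),

$$\Pr\big[\,|\omega_y-\mathbb E\omega_y|>Z/n^4\text{ for some central }y\,\big]\le e^{7cn+1}n^8/Z=o(1).$$

Outside these two failure events, Z/4 ≤ W ≤ 2Z and every ω_y = O(W/k). Lemma 5(a) gives OPT = Ω(k).

**Step 6: many classes matter.** For central y, put

$$\nu_y=\int_JP_z\big(V_y\cap\{|x|\ge cn/2\}\big)\,dz .$$

These numbers sum to at least |J|/2, and each is O(1/n) by (7.3). Those below n^{−2} sum to at most 1/n = o(|J|). So Ω(n|J|) = Ω(k√log n) of them are at least n^{−2}.

For these y, we have Eω_y ≥ e^{U*}ν_y/2n ≥ Z/2n³. Outside the failure events of Step 5, this gives ω_y ≥ W/n⁴. Lemma 5(b) then gives Ω(k/√log n) MAP queries.

Both conclusions hold with probability at least 0.9 − o(1) over θ and h jointly. Hence some fixed h makes them hold with probability at least 1/2 over θ. For that h, the set F is nonempty and is recognized by a circuit of size O(n²). ∎

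### Theorem 3(b)

A uniform density jumps at its endpoints, so Lemma 3 does not apply directly. I group the parameters by their distance to an endpoint and rescale one group at a time.

**One group.** Let G be a set of d ≥ 1 coordinates, and put Y_G(x) = Σ_{j∈G} θ_j f_j(x). Let κ_G be the least κ ≥ 0 such that

$$\ln\mathbb E_p\,e^{t(Y_G-\mathbb E_pY_G)}\le\kappa^2t^2\quad\text{for all real }t. \tag{7.4}$$

These constants are subadditive, by Hölder's inequality. So for any partition of the coordinates,

$$K(w_\theta)\le\sqrt n+2\sum_G\kappa_G. \tag{7.5}$$

Fix the coordinates outside G and the direction of θ_G. Let Ψ(r) be ln W as a function of r = ‖θ_G‖. It is convex, and |Ψ′| ≤ B√d. Only radii r ≤ √d occur. The left side of (7.4) equals

$$\Psi(r+tr)-\Psi(r)-tr\Psi'(r)\le|t|\sqrt d\,\big|\Psi'(r+tr)-\Psi'(r)\big|.$$

For |t| ≥ 1/2, this is at most 4Bd·t². So if κ_G > k ≥ 2√(Bd), there is some 0 < |t| < 1/2 for which Ψ′(e^u) increases by more than k²|t|/√d on the interval |u − ln r| < 2|t|. The total increase of Ψ′ is at most 2B√d. By Lemma 2, such values of ln r have measure at most 16Bd/k².

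Suppose θ_G is independent of the other coordinates and has a C¹ density. Let Λ_G be its constant in Lemma 3. Then (4.4) gives

$$\mathbb E\kappa_G\le2\sqrt{Bd}+8\sqrt{Bd\,\Lambda_G}. \tag{7.6}$$

**The partition.** Rescale θ_j affinely to a variable ξ_j that is uniform on (−1, 1). For s ∈ ℤ, let

$$\chi_s(\xi)=\cos^2\!\big(\tfrac\pi2(\operatorname{artanh}\xi-s)\big)\quad\text{if }|\operatorname{artanh}\xi-s|\le1,$$

and let χ_s = 0 otherwise. These functions are C¹ and sum to 1 on (−1, 1). For the analysis only, give coordinate j the label s with probability χ_s(ξ_j), independently over j.

Both the integral of χ_s and the length of its support are Θ(e^{−2|s|}). Also |χ_s′| = O(e^{2|s|})√χ_s. Given all the labels, the θ_j remain independent. A coordinate with label s has a compactly supported C¹ density ρ_j with

$$\int(\rho_j')^2/\rho_j=O(e^{4|s|}/\sigma^2).$$

The variable 1 + θ_jρ_j′(θ_j)/ρ_j(θ_j) has mean zero, by integration by parts. Its variance is O(e^{4|s|}/σ²), since |θ_j| ≤ 1.

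Let G_s be the set of coordinates with label s, and let d_s be its size. The constant Λ_{G_s} is the expected absolute value of the sum of these d_s independent variables. Hence Λ_{G_s} = O(√d_s·e^{2|s|}/σ). By (7.6), given the labels,

$$\mathbb E\kappa_{G_s}=O_B\big(d_s^{3/4}e^{|s|}/\sqrt\sigma\big).$$

By Jensen's inequality, E d_s^{3/4} = O(m^{3/4}e^{−3|s|/2}). Substituting in (7.5),

$$\mathbb EK(w_\theta)\le\sqrt n+O_B\!\Big(\frac{m^{3/4}}{\sqrt\sigma}\Big)\sum_{s\in\mathbb Z}e^{-|s|/2}=O_B\!\Big(\sqrt n+\frac{m^{3/4}}{\sqrt\sigma}\Big).\qquad∎$$
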